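\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,margin=90pt]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\D}{\mathbb D}
\newcommand{\B}{\mathbb B}
\newcommand{\Z}{\mathbb Z}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\pfend}[2]{\par\hfill{\bf End of proof for #1 \ref*{#2}.}\par\medskip}
\newcommand{\rmkend}[1]{\par\hfill{\bfseries{\itshape End of Remark} \ref*{#1}.}}

\title{\large Error free addition and Dekker's bins\\ in number systems with nondecreasing spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
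\maketitle

\begin{abstract}
Compensated summation rests on two error free transformations over addition, with three and six operations (Fast2Sum and 2Sum). Their known proofs start from a floating point format. In this work, we start from the transformations and ask which sets of numbers can support them. We consider symmetric sets of reals whose gaps do not shrink away from zero, under nearest rounding with any sign-symmetric tie-breaking rule. Provided that no two consecutive numbers have ratio exactly 3, we give a necessary and sufficient condition for each transformation to be exact. Suppose further that there is a smallest positive number $\eta$ and that the gap above each number $a$ is at most $\max(\eta,a/P)$. For $P\ge 8$, exactness of either transformation forces the set to contain a mixed radix version of Dekker's floating point system, and to agree with it on all but a fraction $13/P$ of the logarithmic range below the top two binades. For integer $P\ge32$, binary floating point is the unique optimum among these sets: below the top two binades, their $n$th positive number is at most the $n$th binary number, with equality only if all earlier numbers agree too. Within this class, the factor $1/\ln2$ in the count of numbers by which binary formats trail logarithmic ones is therefore the exact asymptotic price of the two transformations.
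\end{abstract}

\section{Introduction}

The move towards narrow data formats has reopened the question of which numbers a computer should represent. Tapered, logarithmic, and table-defined formats now compete with binary floating point. Narrow formats also make compensated summation and multi-word arithmetic more necessary. These techniques are built on two error free transformations (EFTs) over addition, the 3op version of Dekker \cite{dekker} and the 6op version of M{\o}ller and Knuth \cite{moller,knuth}. A designer would therefore like to know which formats keep these EFTs, and what keeping them costs.

Gao and Baidoo \cite{gao} recently gave detailed proofs of both EFTs in the binary case of Dekker's number system, with emerging formats as one motivation, and used them to analyze several compensated summation algorithms. They view Dekker's system as a union of overlapping \emph{bins}, each an arithmetic progression centered at zero, and observe how well this view suits the proofs. Their observation is our starting point. We show that, for systems with nondecreasing spacing and enough precision, the bins are essentially forced by the EFTs.

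Earlier work proves exactness within a given family of formats; see \cite{acta} for a survey. In the usual floating point systems, the 6op EFT holds in every base \cite{knuth} and the 3op EFT in bases 2 and 3 \cite{dekker}. The closest general results are those of the Flocq library \cite{flocq}, where Sterbenz's lemma \cite{sterbenz} and the representability of addition errors are proved for formats with a fixed integer base and a monotone exponent function. Posits are examined in \cite{posits}, the P3109 formats in \cite{flops}, and other rounding modes in \cite{park}. On the side of cost, Brent \cite{brent} compared the bases $2^k$ at equal word length and range. He found that base 2 with an implicit leading bit is the best of these, with a worst case error $1/\ln2\approx1.44$ times that of a logarithmic system. In each of these works, the form of the numbers is an assumption. We are not aware of an earlier result that derives it from the EFTs.

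We assume no base, mantissa, or exponent. Our standing hypothesis is that the gaps between consecutive numbers do not shrink away from zero. We obtain three results.

The first is a criterion (Theorems \ref{thm:6op} and \ref{thm:3op}). If no two consecutive numbers have ratio 3, the 6op EFT is exact if and only if addition errors are representable and every difference of positive numbers that rounds to at most the smaller operand is exact. The 3op EFT requires one more condition, on the sums $x+x$.

The second is a converse to Dekker's theorem (Theorem \ref{thm:bins}). Suppose that the relative spacing is at most $1/P\le1/8$, apart from gradual underflow. If either EFT is exact, then below its top two binades the system is a union of bins whose steps divide one another, except in transition zones that occupy at most a fraction $13/P$ of the logarithmic range. Examples show that exceptions of both kinds occur.

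The third is an optimality theorem (Theorem \ref{thm:binary}). For integer $P\ge32$, which includes every binary precision of six or more bits, no such system gets ahead of binary floating point anywhere below its top two binades, and only binary floating point keeps pace. This extends Brent's conclusion from the bases $2^k$ to all these systems. Without the EFT requirement, the statement fails by the factor $1/\ln 2$ asymptotically.

Section \ref{sec:systems} fixes the setting, and Section \ref{sec:eft} proves the criterion. Section \ref{sec:shape} applies it to obtain the converse and the optimality theorem. Section \ref{sec:examples} gives examples, including the three logarithmic systems of base at most 2 that admit the EFTs. Section \ref{sec:conclusions} concludes.

\section{Number systems}
\label{sec:systems}

\subsection{Numbers and bins}

A \emph{number system} is a set $\F\subset\mathbb R$ with $0\in\F$, $\F\neq\{0\}$, and $\F=-\F$, which has no accumulation point other than possibly zero. We write $\Omega=\sup\F\le\infty$. The neighbors of a positive $a\in\F$ are denoted by $a^-$ and, if $a<\Omega$, by $a^+$. A \emph{gap} is the interval between two consecutive nonnegative numbers of $\F$. For real $0<s<\Omega$, we let $g(s)$ be the length of the gap that contains $s$, taking the gap to the right when $s\in\F$.

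\begin{definition}[Monotone and nondegenerate]
A number system is monotone if $g$ is nondecreasing. It is nondegenerate if $a^+\ne3a$ for all positive $a\in\F$ with $a<\Omega$.
\end{definition}

The following definition extends the bins of \cite{gao} by letting the base and the mantissa bound vary from bin to bin.

\begin{definition}[Mixed radix Dekker system]
A mixed radix Dekker system is a finite or infinite union
\begin{equation}
\label{eqn:dekker}
\D=\bigcup_{j\ge0}\{\,m\,q_j \mid m\in\Z,\ |m\,q_j|\le R_j\,\},
\end{equation}
where $q_0>0$, each $q_{j+1}/q_j$ is an integer at least $2$, $0<R_0<R_1<\cdots$, and $R_j$ is a multiple of $q_j$. A last bin may have $R_j=\infty$. The system is aligned if $R_j$ is a multiple of $q_{j+1}$ whenever bin $j+1$ exists.
\end{definition}

The usual floating point systems with gradual underflow are aligned systems with $q_{j+1}/q_j$ equal to the base.

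\subsection{Arithmetic and rounding}

We fix a map $\fl:\mathbb R\to\F$ that returns a nearest number and satisfies $\fl(-s)=-\fl(s)$. Ties are otherwise broken arbitrarily. Such a map is nondecreasing, and it clips arguments beyond $\pm\Omega$, as in \cite{gao}. A pair $x,y\in\F$ is \emph{admissible} if $|x+y|\le\Omega$. The 6op EFT is
\begin{equation}
\label{eqn:eft}
\begin{aligned}
z&=\fl(x+y), & w&=\fl(z-x), & z_1&=\fl(y-w),\\
v&=\fl(w-z), & z_2&=\fl(x+v), & zz&=\fl(z_1+z_2).
\end{aligned}
\end{equation}
The 3op EFT consists of the first line and returns $zz=z_1$. We say that the 6op EFT is \emph{exact on $\F$} if $z+zz=x+y$ for all admissible pairs. For the 3op EFT, we require this only for admissible pairs with $|x|\ge|y|$.

Three properties of a number system will be used.
\begin{itemize}
\item[(R)] \emph{Representable errors:} $x+y-\fl(x+y)\in\F$ for all admissible pairs.
\item[(S)] \emph{Sterbenz property:} if $a,c\in\F$ and $0<a\le c\le2a$, then $c-a\in\F$.
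\item[(C)] \emph{Exact cancellation:} if $a,c\in\F$, $0<a\le c$, and $\fl(c-a)\le a$, then $c-a\in\F$.
\end{itemize}
Since $\fl$ is nondecreasing, (C) implies (S). Property (C) tests the computed difference instead of the true one, in the spirit of Ferguson's lemma \cite{ferguson,gao}.

\subsection{Preparatory results}

The first lemma is the classical divisibility argument, adapted to \eqref{eqn:dekker}.

\begin{lemma}[Bins]
\label{lemma:dekker}
A mixed radix Dekker system $\D$ is monotone and satisfies \textup{(R)} and \textup{(S)}. If it is aligned, it is also nondegenerate and satisfies \textup{(C)}.
\end{lemma}
\pf Given a positive $a\in\D$, let $j$ be the least index with $a\le R_j$ and put $q=q_j$. Then
\begin{equation}
\label{eqn:binproperty}
\{x\in\D\mid |x|\ge a\}\subset q\Z
\qquad\text{and}\qquad
q\Z\cap[-a,a]\subset\D .
\end{equation}
The gap below $a$ is thus at most $q$ and the gap above it at least $q$, so $\D$ is monotone. Property (S) is immediate from \eqref{eqn:binproperty}. For (R), let $0<|y|\le|x|$ and take $a=|y|$. If $|x+y|\le a$, the sum is exact. Otherwise $|\fl(x+y)|\ge a$, so the error is a multiple of $q$. Its magnitude is at most $a$ because $x\in\D$, and hence it lies in $\D$.

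Let $\D$ be aligned and $0<a<\Omega$, and take instead the least $j$ with $a<R_j$. All numbers $c\ge a$ are multiples of $q_j$, and $a^+=a+q_j\le2a$. If $\fl(c-a)\le a$, then $c-a$ is a nonnegative multiple of $q_j$ below $a^+$, so it lies in $\D$. The case $a=\Omega$ of (C) is trivial.
\pfend{Lemma}{lemma:dekker}

\begin{lemma}[Half gaps]
\label{lemma:tie}
Let $\F$ be monotone and nondegenerate. If $e\in\F$ is nonzero and $\F$ has a gap of length $2|e|$, then $\fl(2e)\ne e$.
\end{lemma}
\pf We may take $e>0$. A gap $(a,a+2e)$ with $a\ge0$ does not contain $e$, so $a\ge e$. Monotonicity gives $e^+\le3e$, and nondegeneracy makes the inequality strict. Hence $2e$ is closer to $e^+$ than to $e$.
\pfend{Lemma}{lemma:tie}

\begin{lemma}[Subtracting twice]
\label{lemma:twice}
Assume \textup{(C)}, and let $a,c\in\F$ with $0<a\le c$. Then $c-\fl(c-a)\in\F$. Moreover, if $c-a\notin\F$, then $a<c/2\le\fl(c-a)\le c$.
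\end{lemma}
\pf The claim is trivial if $c-a\in\F$. Otherwise (S) gives $a<c/2$, so $p=\fl(c-a)$ lies in $[a,c]$. It follows that $\fl(c-p)\le\fl(c-a)=p$. By (C), $c-p\in\F$. Hence $c-p=\fl(c-p)\le p$, that is, $p\ge c/2$.
\pfend{Lemma}{lemma:twice}

\section{Error free transformation over addition}
\label{sec:eft}

Exactness concerns only the output of an EFT, so errors in its intermediate steps could in principle offset each other. The next lemma shows that this cannot rescue an inexact cancellation.

\begin{lemma}[Necessity]
\label{lemma:necessity}
Let $\F$ be monotone and nondegenerate. If either EFT is exact on $\F$, then \textup{(R)} and \textup{(C)} hold.
\end{lemma}
\pf Property (R) holds because $zz\in\F$ and every pair can be ordered by magnitude. Suppose that (C) fails for $a$ and $c$, and run the EFT on $x=c$, $y=-a$. Then $d=c-a\notin\F$, $z=\fl(d)\le a$, and $e=d-z\ne0$. The gap containing $d$ has length at least $2|e|$.

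Since $c>d$, the gaps adjacent to $c$ are at least as long. Hence $\fl(c\pm e)$ is $c$ or $c\pm2e$, and the second value requires a gap of length exactly $2|e|$. If $d<a$, the same reasoning shows that $a'=\fl(a+e)$ is $a$ or $a+2e$, with the same proviso. If $d>a$, then $z=a$ and $a+e=d$, so $a'=a$.

We have $w=-a'$, $z_1=\fl(a'-a)$, and $v=-\fl(z+a')$, where $z+a=c-e$.

\emph{Case 1: if $a'=a$}, then $z_1=0$ and $v=-\fl(c-e)$, so $z_2\in\{0,\fl(2e)\}$.

\emph{Case 2: if $a'=a+2e$}, then $z_1=\fl(2e)$ and $v=-\fl(c+e)$, so $z_2\in\{0,-\fl(2e)\}$.

For both EFTs, it follows that $zz\in\{0,\fl(2e)\}$, and that $zz\ne0$ only if $\F$ has a gap of length $2|e|$. Exactness requires $zz=e\neq0$, which contradicts Lemma \ref{lemma:tie}.
\pfend{Lemma}{lemma:necessity}

\begin{theorem}[6op EFT in a general number system]
\label{thm:6op}
Let $\F$ be monotone and nondegenerate. The 6op EFT is exact on $\F$ if and only if \textup{(R)} and \textup{(C)} hold. In that case, its last four operations commit no rounding error on any admissible pair.
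\end{theorem}
\pf Necessity is Lemma \ref{lemma:necessity}. Assume (R) and (C), take an admissible pair, and put $e=x+y-z\in\F$. It suffices to show that
\begin{equation}
\label{eqn:three}
y-w\in\F,\qquad w-z\in\F,\qquad x+w-z\in\F,
\end{equation}
since these numbers are then $z_1$, $v$, and $z_2$, and $z_1+z_2=e$.

If $z-x\in\F$, the three numbers are $e$, $-x$, and $0$. We therefore assume $z-x\notin\F$, which implies that $e$, $x$, $y$, and $x+y$ are nonzero. By symmetry, we assume $x+y>0$.

\emph{Case 1: if $y<0<x$}, Lemma \ref{lemma:twice} gives $x-z\in\F$, so this case does not arise.

\emph{Case 2: if $x<0<y$}, put $a=-x$. Lemma \ref{lemma:twice} gives $a<y/2\le z\le y$, and we have $w=\fl(z+a)\ge z$ with $z+a=y-e$.

We claim that $w\le2z$. This is clear if $w\le y$. If $w>y$, then $e<0$, so $y-a$ was rounded up to $z$. Since $y-a>a$, we have $z^-\ge a$, and therefore $z\ge a+2|e|$. The number $y$ is at distance $|e|$ from $z+a$, so $w\le z+a+|e|\le2z$, as claimed. Thus $y$, $z$, and $w$ all lie in $[z,2z]$, and (S) gives the first two statements in \eqref{eqn:three}.

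The third follows from (R) if $z+a\le\Omega$. Otherwise $e<0$ and $y+|e|>\Omega$. If $y$ were less than $\Omega$, monotonicity would give $2|e|\le z-z^-\le y^+-y$, a contradiction. Hence $y=\Omega=w$ and $x+w-z=e\in\F$.

\emph{Case 3: if $x,y>0$}, then $z\ge\max(x,y)$. Lemma \ref{lemma:twice}, applied to $z-x$, gives $x<z/2\le w\le z$ and $w-z\in\F$. The third statement in \eqref{eqn:three} is (R) for the pair $z,-x$. Since $y\le z\le2w$, the first follows from (S) unless $w>2y$.

Suppose that $w>2y$. Then $z>2\max(x,y)\ge x+y$, so the sum was rounded up. This gives $x,y\le z^-$ and
\[
z+z^-\le2(x+y)<z+w .
\]
Hence $w>z^-$, that is, $w=z$. As $z-x$ rounds to $z$, we obtain
\[
2x\le z-z^-\le2x+2(y-z^-)\le 2x .
\]
Therefore $y=z^-$ and $z=y+2x$. Now $z>2y$ gives $y<2x$, and nondegeneracy sharpens $x\le y$ to $x<y$. So $z-y=2x$ lies strictly between $y$ and the midpoint $y+x$ of the gap $(y,z)$. It is thus outside $\F$ and rounds to $y$, which contradicts (C).
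\pfend{Theorem}{thm:6op}

\begin{theorem}[3op EFT in a general number system]
\label{thm:3op}
Let $\F$ be monotone and nondegenerate. The 3op EFT is exact on $\F$ if and only if the 6op EFT is exact on $\F$ and
\begin{equation}
\label{eqn:double}
\fl(2x)-x\in\F\qquad\text{for all } x\in\F \text{ with } 0<2x\le\Omega .
\end{equation}
\end{theorem}
\pf By Lemma \ref{lemma:necessity} and Theorem \ref{thm:6op}, either side of the equivalence implies (R), (C), and exactness of the 6op EFT with $z_1=y-w$. The 3op EFT is then exact on a pair if and only if $z-x\in\F$. Taking $y=x$ shows that \eqref{eqn:double} is necessary.

Conversely, assume \eqref{eqn:double}. By symmetry, let $0<|y|\le x$. If $y<0$, then $z-x\in\F$ by Lemma \ref{lemma:twice}. If $y>0$ and $z\le2x$, this follows from (S). If $z>2x$, then $x+y\le2x<z$ gives $\fl(2x)=z$, and \eqref{eqn:double} applies.
\pfend{Theorem}{thm:3op}

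In particular, by Lemma \ref{lemma:dekker}, the 6op EFT is exact on every aligned mixed radix Dekker system, however its precision is tapered.

\section{Application of the criterion to the shape of a number system}
\label{sec:shape}

\subsection{Formulation of the problem}

To measure precision without referring to digits, we use the standard model with gradual underflow.

\begin{definition}[Resolution]
A number system has resolution $P\ge1$ if it has a smallest positive number $\eta$ and $a^+-a\le\max(\eta,a/P)$ for all positive $a\in\F$ with $a<\Omega$.
\end{definition}

A binary format with a $t$-bit mantissa has resolution $2^{t-1}$. The definition bounds the gaps only from above, so a system may be much finer in parts of its range. It implies $a^+\le2a$, and hence nondegeneracy. By Lemma \ref{lemma:necessity}, a monotone system of resolution $P$ on which either EFT is exact satisfies (S). This is the only consequence of exactness that the two theorems below use.

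Throughout this section, $\F$ is monotone, satisfies (S), and has resolution $P\ge8$. We put $\delta=1/P$. For real $s$ with $P\eta\le s<\Omega$, we have $g(s)\le\delta s$. So for $P\eta\le s\le\Omega$, each of $[(1-\delta)s,s]$ and $[s,(1+\delta)s]$ contains a number of $\F$.

A \emph{run} is a maximal interval $[a,b]$ made up of consecutive gaps of one length $q$, called its \emph{step}. We allow $b=\infty$. The first run starts at zero and has step $\eta$. Every other run has $q>\eta$, and therefore
\begin{equation}
\label{eqn:start}
a\ge Pq .
\end{equation}
A run is \emph{long} if $b\ge(1+6\delta)a$, and \emph{short} otherwise. The first run is long.

\subsection{Preparatory results on runs}

Property (S) says that reflection about $z/2$ maps $\F\cap[z/2,z]$ into $\F$, for each positive $z\in\F$. These reflections spread the regularity of one long run over the whole system.

\begin{lemma}[A long run determines a bin]
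\label{lemma:long}
Let $[a,b]$ be a long run with step $q$ and $a\le\Omega/4$. Then every number $z\ge a$ of $\F$ is a multiple of $q$, and every multiple of $q$ in $[0,b]$ lies in $\F$.
\end{lemma}
\pf Any $z>\eta$ in $\F$ satisfies $z\le2z^-$. By (S), it is the sum of the two smaller numbers $z^-$ and $z-z^-$ of $\F$. Induction gives $\F\subset\eta\Z$, which settles the first run. For any other run, we have $a\ge P\eta$. Put $Y=2a/(1-\delta)\le16a/7$.

First, we show that $y^+-y\in q\Z$ for all $y\in\F$ with $a\le y<Y$. This is clear if $y<b$, so let $y\ge b$. Since $y^++a\le(1+\delta)Y+a<4a$, there is a least $z\in\F$ with $z\ge y^++a$. It satisfies
\begin{align*}
a\le z-y^+<z-y&\le(1+\delta)\big((1+\delta)y+a\big)-y\\
&=a+\delta\big(a+(2+\delta)y\big)\le(1+6\delta)a\le b\le y,
\end{align*}
where we used $(2+\delta)Y\le34a/7<5a$. By (S), both $z-y^+$ and $z-y$ belong to $\F$. They lie in the run, so their difference $y^+-y$ is a multiple of $q$.

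Next, every $z\ge Y$ in $\F$ is a sum of two numbers of $\F\cap[a,z)$. Indeed, let $y$ be the least number with $y\ge z/2$. Then $y\le(1+\delta)z/2<z$, property (S) gives $z-y\in\F$, and $z-y\ge(1-\delta)z/2\ge a$.

Let $z_0$ be the least number with $z_0\ge Y$. By the first step, all of $\F\cap[a,z_0]$ is congruent to $a$ modulo $q$. Writing $z_0$ as a sum of two such numbers gives $a\equiv2a$, so $a\in q\Z$. Induction on $z$ now proves the first assertion.

Finally, let $x\in q\Z$ with $0<x<a$, and let $z$ be the least number with $z\ge a+x$. Then $y=z-x$ is a multiple of $q$ in $[a,(1+2\delta)a]$, so it belongs to the run and to $\F$. Since $y<z<2y$, property (S) gives $x\in\F$.
\pfend{Lemma}{lemma:long}

The next lemma shows that the spacing cannot grow gradually: near any place where it changes, it at least doubles.

\begin{lemma}[Doubling]
\label{lemma:doubling}
If a run other than the first starts at $s\le\Omega/2$, then $g\big((1-3\delta)s\big)\le g(s)/2$.
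\end{lemma}
\pf Let $z$ be the largest number with $z\le2s$. Then $z\ge2(1-\delta)s$ and $s^+\le(1+\delta)s\le z$. By (S), the interval $[z-s^+,z-s]$ has its endpoints in $\F$. It has length $g(s)$ and lies in $[(1-3\delta)s,s]$. All gaps below $s$ are shorter than $g(s)$, so the interval contains at least two gaps. The first is a shortest one, whence $g((1-3\delta)s)\le g(z-s^+)\le g(s)/2$.
\pfend{Lemma}{lemma:doubling}

\begin{lemma}[Transitions]
\label{lemma:transition}
Consider a run other than the first, with step $Q$, that starts at $s\le\Omega/4$. Let $[a,b]$ be the last long run before it, with step $q$. Then $\beta=Q/q$ is an integer at least $2$, and
\begin{equation}
\label{eqn:transition}
b\ge(1-3\delta)\,\lambda^{\lfloor\log_2\beta\rfloor-1}s,
\qquad\text{where }\lambda=\frac{1-3\delta}{1+6\delta}.
\end{equation}
If $\beta=2$, then $b=s$.
\end{lemma}
\pf By Lemma \ref{lemma:long}, the steps of the runs after $[a,b]$ are multiples of $q$. They increase strictly, which proves the first and last assertions.

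We prove \eqref{eqn:transition} by induction over the runs. It is clear if $(1-3\delta)s\le b$. Otherwise $(1-3\delta)s$ lies in $[s_1,b_1)$ for a run $[s_1,b_1]$ between $b$ and $s$. That run is short, so $s_1\ge\lambda s$. By Lemma \ref{lemma:doubling}, its step is at most $Q/2$. The inequality for that run therefore has an exponent smaller by at least one, and it implies \eqref{eqn:transition}.
\pfend{Lemma}{lemma:transition}

\subsection{Recovery of Dekker's bins}

\begin{theorem}[Converse to Dekker's theorem]
\label{thm:bins}
Let $\F$ be monotone with resolution $P\ge8$. Assume that either EFT is exact on $\F$, or only that \textup{(S)} holds. Let $[a_j,b_j]$, $j=0,1,\ldots$, be the long runs with $a_j\le\Omega/4$ in increasing order, and let $q_j$ be their steps.
\begin{enumerate}
\item[(i)] The bins with steps $q_j$ and bounds $R_j=b_j$ form a mixed radix Dekker system $\D\subset\F$, which agrees with $\F$ on every $[a_j,b_j]$.
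\item[(ii)] Let $T$ be the set of reals in $[\eta,\Omega/4]$ that lie in no $[a_j,b_j]$. For every finite $X\in[\eta,\Omega/4]$,
\[
\int_{T\cap[\eta,X]}\frac{dx}{x}\ \le\ \frac{13}{P}\,\ln\frac{X}{\eta}.
\]
\item[(iii)] If all the ratios $q_{j+1}/q_j$ are at most $4$, then $\F$ coincides with a mixed radix Dekker system on the whole of $[0,\sup_j b_j]$.
\end{enumerate}
\end{theorem}
\pf Statement (i) follows from Lemma \ref{lemma:long}.

For (ii), note that $(1+6u)(1-3u)\ge1$ for $0\le u\le1/6$. Therefore
\[
\ln\frac1\lambda=\int_0^\delta\frac{9\,du}{(1+6u)(1-3u)}\le9\delta,
\qquad\text{so}\qquad \log_2\frac1\lambda\le13\delta .
\]
Let $x\in T$, and let $j$ be the last index with $b_j<x$. The point $x$ lies in a short run with step $g(x)$, which starts at some $s\ge x/(1+6\delta)$. With $\beta=g(x)/q_j$, Lemma \ref{lemma:transition} gives
\[
x/b_j\le\lambda^{-\lfloor\log_2\beta\rfloor}\le\beta^{13\delta}.
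\]
The component of $T\cap[\eta,X]$ that follows $b_j$ thus contributes at most $13\delta\ln\big(\min(q_{j+1},g(X))/q_j\big)$ to the integral, where an absent $q_{j+1}$ is read as $\infty$. These terms telescope to at most $13\delta\ln(g(X)/\eta)$, and $g(X)\le X$.

For (iii), consider a nonempty zone $(b_j,a_{j+1})$, scale so that $q_j=1$, and put $\beta=q_{j+1}$. The gaps in the zone have integer lengths strictly between $1$ and $\beta$. Suppose that the last has length $\beta-1$. Since $a_{j+1}-\beta\in\F$ by (i), the gap before it has length $1$. The zone is then a single gap and contains no number. In the only other case, $\beta=4$ and all gaps in the zone have length $2$. Its numbers are then the even integers in it. We add to $\D$ the bin with step $2$ and bound $a_{j+1}$, which is contained in $\F$ and preserves the form \eqref{eqn:dekker}.
\pfend{Theorem}{thm:bins}

\subsection{Optimality of the binary system}

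For integer $P$, let $\B$ be the system \eqref{eqn:dekker} with $q_k=2^k\eta$ and $R_k=2^{k+1}P\eta$ for all $k\ge0$. When $P=2^{t-1}$, this is $t$-bit binary floating point with gradual underflow and no largest exponent. It is aligned, has resolution $P$, and is closed under doubling. By Theorems \ref{thm:6op} and \ref{thm:3op}, both EFTs are exact on $\B$. We write $f_n(\F)$ for the $n$th positive number of $\F$.

\begin{theorem}[Binary is the unique optimum]
\label{thm:binary}
Let $\F$ be monotone with integer resolution $P\ge32$ and smallest positive number $\eta$. Assume that either EFT is exact on $\F$, or only that \textup{(S)} holds. If $f_n(\F)\le\Omega/4$, then
\[
f_n(\F)\le f_n(\B),
\]
with equality only if the first $n$ positive numbers of $\F$ and $\B$ are the same.
\end{theorem}
\pf Scale so that $\eta=1$, and define
\[
N(x)=\int_0^x\frac{du}{g(u)},\qquad I(x)=\min_{k\in\Z,\,k\ge0}\Big(\frac{x}{2^k}+kP\Big).
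\]
The minimum is attained at $k=0$ exactly for $x\le2P$, and at $k\ge1$ exactly for $2^kP\le x\le2^{k+1}P$. Both functions increase strictly, and $N(f_n(\F))=n=I(f_n(\B))$. It therefore suffices to prove
\begin{equation}
\label{eqn:count}
N(x)\ge I(x)\qquad\text{for } 0<x\le\Omega/4,
\end{equation}
with equality only if $\F$ and $\B$ agree on $[0,x]$.

On a run with step $Q$, we have $N(x)=x/Q+E$ for a constant $E$, which is zero for the first run. Consider a later run that starts at $s\le\Omega/4$. With the notation of Lemma \ref{lemma:transition}, let $E'$ be the constant of the long run $[a,b]$. Then
\begin{equation}
\label{eqn:recurrence}
E-E'=\frac{(\beta-1)\,b}{Q}+\int_b^s\Big(\frac1{g(u)}-\frac1Q\Big)\,du .
\end{equation}

\emph{Case 1: if $\beta=2$}, then $b=s$, and \eqref{eqn:start} gives $E-E'=s/Q\ge P$.

\emph{Case 2: if $\beta\ge3$}, put $i=\lfloor\log_2\beta\rfloor$. The integrand in \eqref{eqn:recurrence} is nonnegative. By Lemma \ref{lemma:doubling}, it is at least $1/Q$ for $u\le(1-3\delta)s$. Using \eqref{eqn:start} and \eqref{eqn:transition}, together with $1-3\delta\ge29/32$ and $\lambda\ge29/38>3/4$, we obtain
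\[
E-E'\ge\frac{(\beta-2)\,b+(1-3\delta)s}{Q}\ge P\,h(\beta),
\qquad
h(\beta)=\frac{29}{32}\Big(1+(\beta-2)\big(\tfrac34\big)^{i-1}\Big).
\]
The function $h$ increases on each range $2^i\le\beta<2^{i+1}$, and
\[
h(3)>1.8,\quad h(4)>2.2,\quad h(5)>2.94,\quad h(8)>3.9,\quad h(9)>4.4,\quad h(16)>6.2 .
\]
The quantity $(2^i-2)(3/4)^{i-1}$ exceeds $5$ at $i=4$ and grows by a factor of at least $3/2$ with each increment of $i$. Hence $h(2^i)>i+2$ for all $i\ge4$. Together, these bounds give $h(\beta)\ge\log_2\beta+1/10$ for every integer $\beta\ge3$.

Now take the run that contains $x$. Pass repeatedly to the last long run before the current one until the first run is reached, and add up the increments. The ratios $\beta$ encountered have product $Q$.

If Case 2 occurs at least once, then $E\ge P(\log_2Q+1/10)$. Write $Q=2^kr$ with $1\le r<2$, and put $\alpha=2-2/r\in[0,1)$. Then $1/Q=(1-\alpha)2^{-k}+\alpha2^{-k-1}$. Averaging terms $k$ and $k+1$ in the definition of $I$ gives
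\[
I(x)\le\frac xQ+P(k+\alpha)=\frac xQ+P\Big(\log_2Q+2-\frac2r-\log_2r\Big).
\]
The function $2-2/r-\log_2r$ is largest at $r=2\ln2$, where it is less than $0.087$. Hence $N(x)>I(x)$.

If only Case 1 occurs, the runs up to $x$ have steps $1,2,\ldots,2^k=Q$. Writing $s_l\ge2^lP$ for the start of the run with step $2^l$, $l\ge1$, we have
\[
N(x)=\frac x{2^k}+\sum_{l=1}^k\frac{s_l}{2^l}\ge\frac x{2^k}+kP\ge I(x).
\]
Equality requires $s_l=2^lP$ for all $l$ and $x\le2^{k+1}P$. In that case, $\F$ and $\B$ agree on $[0,x]$.
\pfend{Theorem}{thm:binary}

For a finite system, the top two binades can save less than one binade's worth of numbers.

\begin{corollary}[Finite systems]
\label{col:finite}
Under the conditions of Theorem \ref{thm:binary}, let $\F$ be finite, with $n$ positive numbers and $\Omega\ge4P\eta$. Then $\B$ has at most $n+0.62P$ numbers in $(0,\Omega]$, and $\Omega<2f_n(\B)$.
\end{corollary}
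\pf Take $\eta=1$. For $x\ge P$, we have $I(2x)=I(x)+P$. Using \eqref{eqn:count}, and $g(u)\le u/P$ on $[\Omega/4,\Omega)$, we obtain
\[
n=N(\Omega)\ge I(\Omega/4)+P\ln4=I(\Omega)-(2-\ln4)P>I(\Omega)-0.62P .
\]
This proves the first claim. It also gives $I(\Omega/2)=I(\Omega)-P<n$, which is the second.
\pfend{Corollary}{col:finite}

\begin{remark}[The price of the EFTs]
\label{rmk:price}
The system defined by $a^+=a+\max(\eta,a/P)$ is monotone and has resolution $P$. It uses $\ln2/\ln(1+1/P)\sim P\ln2$ numbers per binade. By Corollary \ref{col:finite}, a monotone system of integer resolution $P\ge32$ with an exact EFT needs at least $P$ numbers per binade in the limit of a wide range, and $\B$ attains this. As the range and $P$ grow, the ratio tends to $1/\ln2$, which amounts to $\log_2(1/\ln2)\approx0.53$ bits per stored number.
\rmkend{rmk:price}
\end{remark}

\begin{remark}[Compensated summation]
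\label{rmk:summation}
The analysis of the 6op, double 6op, and triple 6op summation algorithms in \cite{gao} uses only exactness of the 6op EFT and a relative error bound $\epsilon$ for each addition. In the absence of overflow, it therefore applies with $\epsilon=1/(2P)$ to every monotone system of resolution $P\ge8$ that satisfies (R) and (C). Sums of magnitude below $P\eta$ are exact in such a system, because $\F\subset\eta\Z$.
\rmkend{rmk:summation}
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Decimal systems}

Let $\D_\mu=\{m\times10^j\mid m,j\in\Z,\ |m|\le\mu,\ j\ge0\}$. In $\D_{99}$, the usual two-digit decimal system, the 3op EFT fails because $\fl(198)-99=101$ is not representable.

In $\D_{102}$, both EFTs are exact. As in Lemma \ref{lemma:dekker}, property (C) holds at every $a$ for which $a^+-a$ divides all numbers from $a$ onwards. This leaves $a=102\times10^j$, where a failure would need a number $c$ with $204<c/10^j\le208$, and there is none. For \eqref{eqn:double}, write $x=m\times10^j$ with $j$ minimal. If $m\le97$, then $\fl(2x)-x$ is a multiple of $10^j$ no larger than $(m+5)\times10^j$. If $98\le m\le102$, it equals $(200-m)\times10^j$. In both cases it lies in $\D_{102}$.

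In $\D_{104}$, even the 6op EFT fails. For $x=y=104$, we obtain $z=210$, $w=104$, and $zz=0$, whereas the error is $-2$. This system satisfies (R) and (S), so (C) cannot be replaced by (S) in Theorem \ref{thm:6op}.

\subsection{The need for the restrictions}

\emph{Transition zones.} Let $M=16P$ with integer $P\ge 8$, and let $\F$ consist of the integers in $[-M,M]$, the numbers $\pm(M+3)$, and $16\Z$. The gaps are $1,\ldots,1,3,13,16,16,\ldots$, so $\F$ is monotone with resolution $P$. Errors are integers of magnitude at most $8$, which gives (R). Property (C) is clear for $a<M$ and for $a\ge M+16$. For $a\in\{M,M+3\}$, the condition $\fl(c-a)\le a$ forces $c\le2M+12$, hence $c\le2M$ and $c-a\le M$. So the 6op EFT is exact. However, $\F$ is not a mixed radix Dekker system, since \eqref{eqn:binproperty} at $a=M+3$ would force $M+2\in\F$.

\emph{The top of the range.} Take the integers in $[-M,M]$ together with $\pm A$, where $A$ is any set of integers in $(M,2M]$ that keeps the system monotone. All errors in (R) and all differences in (C) are integers of magnitude at most $M$, so the 6op EFT is exact. At least one top binade must therefore be exempt from the theorems of Section \ref{sec:shape}.

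\emph{Low resolution.} The system $\{m\times3^j\mid m,j\in\Z,\ |m|\le4,\ j\ge0\}$ has positive numbers $1,2,3,4,6,9,12,18,\ldots$ and resolution $2$. Property (C) can fail only for $a=4\times3^j$ and $c=9\times3^j$, where $c-a$ is a tie. With ties away from zero, the 6op EFT is thus exact. The sixth number is $9$, while that of $\B$ is $8$. Theorem \ref{thm:binary} therefore needs some lower bound on $P$.

\subsection{Logarithmic systems}

At very low precision, the EFTs can be exact without any bins. Let $\varphi=1.618\ldots$ be the golden ratio, and let $\rho=1.324\ldots$ be the plastic number, the real root of $\rho^3=\rho+1$. We use the theorem of Aarts, Fokkink, and Kruijtzer \cite{morphic}: these are the only reals $\theta>1$ with $\theta+1=\theta^k$ and $\theta-1=\theta^{-l}$ for some positive integers $k$ and $l$.

\begin{corollary}
\label{col:log}
Let $1<\theta\le2$ and $\F=\{0\}\cup\{\pm\theta^k\mid k\in\Z\}$. If $\theta\in\{2,\varphi,\rho\}$, both EFTs are exact on $\F$. Otherwise, neither is.
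\end{corollary}
\pf The system is monotone and nondegenerate. If either EFT is exact, (S) gives $\theta-1=\theta^{-l}$ with an integer $l\ge0$. If $\theta\le\sqrt2$, then $\theta^2-1$ is also a power of $\theta$, and hence so is $\theta+1$. The cited theorem gives $\theta=\rho$. If $\theta>\sqrt2$, then $\theta-1>\theta^{-3}$, so $l\le2$. The values $l=0,1$ give $2$ and $\varphi$. For $l=2$, we have $\theta=1.465\ldots$, and $\theta^2-1=1.147\ldots$ rounds to $1$, contrary to (C).

Conversely, let $\theta\in\{2,\varphi,\rho\}$. Property (S) follows from $2-1=1$, $\varphi-1=\varphi^{-1}$, $\rho-1=\rho^{-4}$, and $\rho^2-1=\rho^{-1}$. If $c>2a>0$ are in $\F$, then $c/a$ is at least $4$, $\varphi^2$, or $\rho^3$, respectively. So $c-a\ge\theta a$, and (C) holds. For $x>0$, the ratio $\fl(2x)/x$ is $2$, $\varphi$, or $\rho^2$. It is at most $2$, so (S) gives \eqref{eqn:double}.

For (R), let $0<|y|\le x$ with $e=x+y-z\neq0$. Lemma \ref{lemma:twice} for $y<0$, and (S) for $y>0$, give $w=z-x$. If $w=0$, then $e=y$. Otherwise, the gap next to $z$ on the side of $x$ has length at most $|w|$, and the gap on the other side has length at most $2|w|$. Since $y=w+e$, it follows that $1/2\le y/w\le2$, and (S) gives $e\in\F$. Theorems \ref{thm:6op} and \ref{thm:3op} complete the proof.
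\pfend{Corollary}{col:log}

For finer systems with nearly constant relative spacing, the error itself cannot be stored, so no other algorithm can return it. This does not require monotonicity.

\begin{lemma}
\label{lemma:smooth}
Let $\gamma$ be the length of some gap of a number system $\F$, and let $0<\delta\le1/32$. If every gap $(a,a^+)$ that meets $[\gamma/3,2\gamma/3]$ satisfies $\delta a/1.3\le a^+-a\le\delta a$, then \textup{(R)} fails.
\end{lemma}
\pf Let $(x,x+\gamma)$ be a gap, and let $y$ be the least number with $y\ge4\gamma/7$. Then $y<0.59\gamma$ and $y^+<0.608\gamma$, so $\ell=y^+-y$ satisfies $0.439\,\delta\gamma<\ell<0.59\,\delta\gamma$. Both $x+y$ and $x+y^+$ round to $x+\gamma$. Under (R), the points $\gamma-y^+$ and $\gamma-y$ would thus be numbers in $[0.392\gamma,3\gamma/7]$ at distance $\ell$. If they are consecutive, then $\ell\le3\delta\gamma/7<0.43\,\delta\gamma$. If they are not, then $\ell\ge2\cdot0.392\,\delta\gamma/1.3>0.6\,\delta\gamma$. Both are impossible.
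\pfend{Lemma}{lemma:smooth}

\section{Conclusions}
\label{sec:conclusions}

For monotone nondegenerate number systems, we have determined exactly when the 3op and 6op EFTs are exact. At resolution $P\ge8$, either EFT forces Dekker's bins, with possibly varying base, outside transition zones and the top two binades. At integer resolution $P\ge32$, binary floating point is the unique most economical such system below the top two binades. Over a wide range, a monotone format of such resolution that spends fewer numbers per binade than binary must give up both EFTs.

Two questions remain open. The smallest resolution from which Theorem \ref{thm:binary} always holds lies between $3$ and $32$, so binary precisions of three to five bits are not settled here. We also do not know whether binary floating point remains optimal when the gaps are allowed to shrink away from zero.

\begin{thebibliography}{99}
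\small

\bibitem{morphic}
J.~Aarts, R.~Fokkink, and G.~Kruijtzer.
Morphic numbers.
\emph{Nieuw Archief voor Wiskunde} (5), 2:56--58, 2001.

\bibitem{acta}
S.~Boldo, C.-P. Jeannerod, G.~Melquiond, and J.-M. Muller.
Floating-point arithmetic.
\emph{Acta Numerica}, 32:203--290, 2023.

\bibitem{flocq}
S.~Boldo and G.~Melquiond.
Flocq: A unified library for proving floating-point algorithms in Coq.
In \emph{20th IEEE Symposium on Computer Arithmetic}, 2011.

\bibitem{brent}
R.~P. Brent.
On the precision attainable with various floating-point number systems.
\emph{IEEE Transactions on Computers}, C-22:601--607, 1973.

\bibitem{flops}
T.-C. Chang, S.~Park, J.~P. Lim, and S.~Nagarakatte.
FLoPS: Semantics, operations, and properties of P3109 floating-point representations in Lean.
arXiv:2602.15965, 2026.

\bibitem{posits}
F.~de~Dinechin, L.~Forget, J.-M. Muller, and Y.~Uguen.
Posits: the good, the bad and the ugly.
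In \emph{Conference for Next Generation Arithmetic}, 2019.

\bibitem{dekker}
T.~J. Dekker.
A floating-point technique for extending the available precision.
\emph{Numerische Mathematik}, 18:224--242, 1971.

\bibitem{ferguson}
W.~E. Ferguson.
Exact computation of a sum or difference with applications to argument reduction.
In \emph{12th IEEE Symposium on Computer Arithmetic}, 1995.

\bibitem{gao}
L.~Gao and F.~Baidoo.
Dekker's floating point number system and compensated summation algorithms.
arXiv:2602.19452, 2026.

\bibitem{knuth}
D.~E. Knuth.
\emph{The Art of Computer Programming, Volume 2: Seminumerical Algorithms}.
Addison-Wesley, third edition, 1997.

\bibitem{moller}
O.~M{\o}ller.
Quasi double-precision in floating point addition.
\emph{BIT}, 5:37--50, 1965.

\bibitem{park}
S.~Park, J.~P. Lim, and S.~Nagarakatte.
Odd but error-free FastTwoSum: More general conditions for FastTwoSum as an error-free transformation for faithful rounding modes.
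arXiv:2601.17198, 2026.

\bibitem{sterbenz}
P.~H. Sterbenz.
\emph{Floating-Point Computation}.
Prentice-Hall, 1974.

\end{thebibliography}

\end{document}
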